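# Learning to lose together: exact long-run laws of reinforcement learning in common-interest games

Claude

*Autonomous unpublished manuscript*

**Abstract.** What do reinforcement learners end up playing when every outcome is a loss? We study Experience-Weighted Attraction (EWA) with sampled actions in common-interest games with negative payoffs, where the players never stop randomizing. For $2\times2$ games we find the long-run frequencies of play in closed form, for all such payoffs, all initial conditions and every intensity of choice. In general they differ from the fixed point of the usual deterministic approximation, even when that point attracts globally. In generic coordination games of this kind the players become correlated on the outcomes that both want to avoid, and their average loss strictly increases with the intensity of choice. In larger games, very responsive players generically synchronize and rotate through a perfect matching of their actions. For integer losses satisfying a coprimality condition, raising the intensity of choice from zero to infinity takes long-run play from the Sinkhorn scaling of the loss matrix to the gradient of its permanent.

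**Key Words:** Reinforcement Learning, EWA, Coordination, Matrix Scaling, Permanent.

**JEL Class.:** C72, C73, D83.

## 1 Introduction

We consider players who share a payoff function, for whom every outcome is a loss, and who learn only from the payoffs they receive. We compute how often each action profile is played in the long run.

The question comes from the taxonomy of Pangallo, Sanders, Galla and Farmer (2022), henceforth PSGF. They analyze EWA (Camerer and Ho, 1999) in a deterministic limit that replaces sampled actions by mixed strategies. They argue from simulations that sampling mostly adds fluctuations around the deterministic outcome. They also find that, once forgone payoffs are underweighted, stability depends on payoff levels and not only on payoff differences. Their conditions imply that pure reinforcement learners cannot settle on a profile at which they make a loss. In a game about costs or delays, therefore, randomization never stops. Does play then average out to the deterministic fixed point?

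It does not. Suppose that two players each lose about 1 when they choose the same of two actions, and about 9 otherwise. With intensity of choice $\beta=0.2$, deterministic EWA converges globally and the players coordinate half of the time. With sampled actions they coordinate 40% of the time. For generic payoffs this falls to 18% at $\beta=1$, and to 10% as $\beta\to\infty$. These numbers come from an exact formula involving Gauss's series of triangular numbers.

The reason is that a shared loss moves both players away from the actions they have just used, at the same moment. After a costly miscoordination both switch, and so they miscoordinate again. In larger games the same mechanism locks the players into a rotation through a perfect matching of their actions. For coprime integer losses, we show that a matching is used with weight proportional to the *product of its losses*. This is how the permanent enters.

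Sections 2 and 3 define the games and the learning rule, and Section 4 places the results in the literature. Section 5 sets up the deterministic benchmark. Section 6 solves $2\times2$ games, Section 7 treats larger games and other parameters, and Section 8 concludes. The propositions are proved in the appendices.

## 2 Common-loss games

There are $p\ge2$ players, indexed by $\mu$, each with $n\ge2$ actions. In a *common-loss game*, every player receives $-L_s$ at the profile $s=(s_1,\dots,s_p)$, where $0<L_-\le L_s\le L_+$.

**Coordination games.** A $2\times2$ common-loss game is a coordination game if $\max(L_{11},L_{22})<\min(L_{12},L_{21})$. Its pure Nash equilibria are the two diagonal profiles. PSGF measure the preference for the diagonal by a payoff combination which here reads
$$A=\tfrac14(L_{12}+L_{21}-L_{11}-L_{22}).$$

**Schedules.** A *schedule* $\sigma$ is a set of $n$ profiles in which every action of every player appears exactly once. We put
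$$\mathcal P(L)=\sum_{\sigma}\prod_{s\in\sigma}L_s .$$
With two players a schedule is a perfect matching, and $\mathcal P(L)$ is the permanent $\operatorname{per}L$.

## 3 Experience-Weighted Attraction learning

Following PSGF, we set experience to its steady-state value. Attractions and mixed strategies then obey
$$Q_i^\mu(t+1)=(1-\alpha)Q_i^\mu(t)+\tilde\kappa\,\big[\delta+(1-\delta)\mathbf 1\{s_\mu(t)=i\}\big]\,\Pi^\mu(i,s_{-\mu}(t)),\qquad x_i^\mu\propto e^{\beta Q_i^\mu}. \tag{1}$$
Here $\alpha$ is memory loss, $\delta$ is the weight on forgone payoffs, and $\tilde\kappa=1-(1-\alpha)(1-\kappa)$, where $\kappa$ discounts experience. In each round the players draw their actions independently from their mixed strategies. The *deterministic limit* replaces the increment in (1) by its conditional expectation.

Until Section 7.3 we study cumulative reinforcement learning, $\alpha=\delta=0$ and $\kappa=1$. (Other positive values of $\kappa$ only rescale $\beta$.) Write $X=-Q$ for the accumulated losses. When $s$ is played, each player adds $L_s$ to her entry $X^\mu_{s_\mu}$.

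## 4 Overview

Earlier work on noise in this family of rules mostly concerns players who use forgone payoffs. Galla (2009) describes noise-sustained oscillations by expanding around the deterministic fixed point, assuming many observations per update. Cauvin, Legacci and Mertikopoulos (2025) show that noise drives continuous-time regularized learning towards pure strategies. Our formula for $2\times2$ games holds with one observation per update and involves no small parameter. The classical exact long-run law in this area is the Gibbs law of log-linear learning (Blume, 1993), under which a higher intensity of choice improves common payoffs. We find the opposite in coordination games. The sensitivity of reinforcement learning to payoff levels has been studied experimentally by Erev, Bereby-Meyer and Roth (1999).

It is known that independent learners can become correlated. Fictitious play can miscoordinate forever from suitable initial beliefs (Fudenberg and Kreps, 1993). PSGF encounter a similar cycle and set it aside because noise destroys it. Hansen, Misra and Pai (2021) and Banchio and Mantegazza (2022) trace algorithmic collusion to correlated experimentation and coupled estimates. We determine the correlation exactly, in the presence of noise. To our knowledge, neither the closed form nor the appearance of the permanent has been noted before.

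Several tools are borrowed. The passage to continuous time is in the spirit of the urn embeddings of Athreya and Karlin (1968) and Rubin (see Davis, 1990). The one-dimensional process that results has an equal-step counterpart in Tóth (1995). We solve it for unequal steps using a Mellin transform of Bertoin, Biane and Yor (2004). At infinite intensity of choice, each player's sorted losses follow the many-server recursion of Kiefer and Wolfowitz (1955). Our invariant measure in that case has the product form familiar from insensitive queues (Sevastyanov, 1957). Matrix scaling is a standard way to approximate permanents (Linial, Samorodnitsky and Wigderson, 2000), and here the two arise as opposite limits of one learning rule.

## 5 Preliminary steps

### 5.1 Long-run laws

Choices depend only on the centered losses $Z_i^\mu=X_i^\mu-\frac1n\sum_jX_j^\mu$. These form a Markov chain with continuous transition probabilities. Let $x_s(Z)=\prod_\mu x^\mu_{s_\mu}$ and $D^\mu=-\min_iZ_i^\mu$, and note that $|Z_i^\mu|\le nD^\mu$.

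If player $\mu$ plays $i$ and loses $\xi\in[L_-,L_+]$, then $|Z^\mu|^2$ changes by at most $2\xi(Z_i^\mu+D^\mu)-2\xi D^\mu+\xi^2$. Since $x_i^\mu\le e^{-\beta(Z_i^\mu+D^\mu)}$, the expected change is at most $2nL_+/\beta-2L_-D^\mu+L_+^2$. Summing over rounds gives
$$\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E D^\mu(\tau)\le\frac{L_+^2+2nL_+/\beta}{2L_-}. \tag{2}$$
So the time-averaged laws of $Z$ have limit points $\nu_\beta$. These are stationary, and they are uniformly tight for $\beta\ge1$. The same argument applies to random losses in $[L_-,L_+]$.

A *long-run law* $F^\beta$ is any limit point of the expected empirical frequencies of the profiles. It has the form $F_s^\beta=\int x_s\,d\nu_\beta$. By stationarity, all actions of a player accumulate loss at the same rate:
$$\sum_{s:\,s_\mu=i}F_sL_s=\frac1n\sum_sF_sL_s\qquad\text{for all }\mu,i. \tag{3}$$

### 5.2 The deterministic benchmark

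Equation (3) has many solutions. The deterministic fixed point is the one in which play is independent.

**Proposition 1.** *Exactly one product distribution $F^0$ satisfies (3).*

*(i) If $\beta L_+<4/p$, the deterministic limit converges to $F^0$ from all initial attractions.*

*(ii) With sampled actions, all long-run laws tend to $F^0$ as $\beta\to0$.*

The proof is in Appendix A. With two players, (3) says that $x_i^1L_{ij}x_j^2$ is a multiple of a doubly stochastic matrix. The two mixed strategies are therefore the scaling vectors of Sinkhorn (1964).

## 6 Baseline scenario

We now take $n=p=2$. Let $\tilde x=\frac12\ln(x_1^1/x_2^1)$ and $\tilde y=\frac12\ln(x_1^2/x_2^2)$ be the transformed coordinates of PSGF, and set $u=\tilde x+\tilde y$ and $w=\tilde x-\tilde y$. One round of learning looks as follows.

| Profile | Probability proportional to | Effect |
|---|---|---|
| $(1,1)$ | $e^{u}$ | $u\to u-\beta L_{11}$ |
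| $(2,2)$ | $e^{-u}$ | $u\to u+\beta L_{22}$ |
| $(1,2)$ | $e^{w}$ | $w\to w-\beta L_{12}$ |
| $(2,1)$ | $e^{-w}$ | $w\to w+\beta L_{21}$ |

*Table 1: Each profile moves only one of the two coordinates.*

The coordinates interact only through the normalization of the probabilities, and a change of clock removes that interaction.

### 6.1 Exact frequencies

For $v,a,b>0$ define
$$\psi(v)=\sum_{k\ge0}e^{-vk(k+1)/2},\qquad 
c(a,b,u)=\begin{cases}1&\text{if }a/b\notin\mathbb Q,\\[2pt] \dfrac h\pi\displaystyle\sum_{k\in\mathbb Z}\operatorname{sech}(u+kh)&\text{if }a\mathbb Z+b\mathbb Z=h\mathbb Z,\ h>0.\end{cases}$$
Given the initial values $u_0,w_0$, put
$$W_{\rm d}=\frac{\psi(\beta L_{11})\psi(\beta L_{22})}{c(\beta L_{11},\beta L_{22},u_0)},\qquad 
W_{\rm o}=\frac{\psi(\beta L_{12})\psi(\beta L_{21})}{c(\beta L_{12},\beta L_{21},w_0)} .$$

**Proposition 2.** *In every $2\times2$ common-loss game, for every $\beta>0$ and all initial attractions, the empirical frequencies of the four profiles converge almost surely. Their limit is*
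$$\begin{pmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{pmatrix}\ \propto\ \begin{pmatrix}L_{22}W_{\rm d}&L_{21}W_{\rm o}\\L_{12}W_{\rm o}&L_{11}W_{\rm d}\end{pmatrix}. \tag{4}$$

The proof is in Appendix B. We call the game *generic* if $L_{11}/L_{22}$ and $L_{12}/L_{21}$ are irrational. Then both factors $c$ equal one, and the initial attractions play no role.

### 6.2 Correlation and welfare

The odds ratio $\Omega=F_{11}F_{22}/(F_{12}F_{21})$ equals one exactly when $F$ is a product distribution.

**Proposition 3.** *Consider a $2\times2$ common-loss game.*

*(i) As $\beta\to0$, uniformly in the initial attractions,*
$$\ln\Omega=-\beta A+O\big(e^{-\pi^2/(\beta L_+)}\big).$$

*(ii) If the game is generic, then as $\beta\to\infty$ the frequency of each profile becomes proportional to the loss at the opposite corner of the matrix.*

*(iii) If it is a generic coordination game, then $\Omega<1$ for all $\beta>0$. The frequency of pure equilibrium play strictly decreases with $\beta$, and the average loss strictly increases.*

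The proof is in Appendix C. By (i), the parameter that measures how much the players want to coordinate also measures how much sampling makes them miscoordinate. Table 2 evaluates (4) for the example in the introduction.

| | Deterministic fixed point | $\beta=0.2$ | $\beta=1$ | $\beta\to\infty$ |
|---|---|---|---|---|
| Equilibrium play | 0.50 | 0.40 | 0.18 | 0.10 |
| Average loss | 5.0 | 5.8 | 7.5 | 8.2 |

*Table 2: A generic game with diagonal losses very close to 1 and off-diagonal losses very close to 9.*

At $\beta=0.2$, Proposition 1(i) applies, so the discrepancy is entirely due to sampling. If 9 is replaced by $K$, the limiting frequency of equilibrium play is close to $1/(K+1)$. The more miscoordination costs, the more often it happens.

## 7 Extensions

### 7.1 Synchronization in larger games

In a $2\times2$ game the two schedules are the diagonal and the off-diagonal. Responsive players follow schedules in games of any size.

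**Proposition 4.** *Let $n,p\ge2$, and let the losses $L_s$ be linearly independent over $\mathbb Q$. For every $m$ and all initial attractions,*
$$\lim_{\beta\to\infty}\ \liminf_{t\to\infty}\ \frac1t\sum_{\tau<t}\Pr\big(s(\tau),\dots,s(\tau+m)\text{ belong to one schedule}\big)=1 .$$

The proof is in Appendix D. By (3), every player keeps using all her actions. Yet over arbitrarily long stretches, the action of one player determines the actions of all the others.

### 7.2 The permanent

Which schedules do the players follow? We answer this for losses paid in whole units, and we allow them to be random. Whenever $s$ is played, all players lose the same amount $\xi_s$, drawn afresh from a distribution on finitely many positive integers. Let $L_s$ be its mean and $\gamma_s$ the greatest common divisor of its possible values.

We call the losses *coprime* if $\gcd(\gamma_s,\gamma_{s'})=1$ whenever $s$ and $s'$ differ in every coordinate. This covers deterministic games with pairwise coprime entries. It also covers every game with non-integer losses $L_s>1$, if payments are rounded up or down at random without bias.

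**Proposition 5.** *Let $n,p\ge2$, let the losses be coprime, and let all initial attractions be zero. Then the long-run laws satisfy*
$$\lim_{\beta\to\infty}F_s^\beta=\frac{\partial\mathcal P/\partial L_s}{\sum_{s'}\partial\mathcal P/\partial L_{s'}} .$$
*In particular, with two players, writing $L^{(ij)}$ for $L$ without row $i$ and column $j$,*
$$\lim_{\beta\to\infty}F_{ij}^\beta=\frac{\operatorname{per}L^{(ij)}}{\sum_{k,l}\operatorname{per}L^{(kl)}},\qquad 
\lim_{\beta\to\infty}\sum_{i,j}F_{ij}^\beta L_{ij}=\frac{n\operatorname{per}L}{\sum_{k,l}\operatorname{per}L^{(kl)}}. \tag{5}$$

The proof, in Appendix E, shows more. In the limit, if time is measured by accumulated loss, the schedule $\sigma$ is in force for a fraction $\prod_{s\in\sigma}L_s/\mathcal P(L)$ of the time. For $n=p=2$, formula (5) is the limit found in Proposition 3(ii). Some arithmetic hypothesis is needed, since for other integer games the factors $c$ in (4) can change the limit.

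As an example, let two players lose $K$ on average when they choose the same of $n$ actions, and 1 otherwise, with coprime losses. Players choosing at random collide with frequency $1/n$. In (5), the diagonal minors have order $K^{n-1}$ and the others are $O(K^{n-2})$. So as $K$ grows, the learners collide almost always.

More generally, suppose that all row and column sums of $L$ are equal, so that $F^0$ is uniform. Let $B$ be the doubly stochastic multiple of $L$. By (5), the limiting loss is at least that of uniformly random play if and only if
$$n^2\operatorname{per}B\ge\sum_{k,l}\operatorname{per}B^{(kl)} .$$
This is the top-order case of the Holens–Đoković conjecture. It is immediate for $n=2$, but Wanless (1999) showed that it fails in general. Perturbing a counterexample to have positive entries, rescaling it and rounding at random gives games of this kind in which the learners do better than chance.

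### 7.3 Memory loss, forgone payoffs and unequal payoffs

We return to $2\times2$ games. For $\alpha=0$ and any $\delta$, the log-odds in (1) evolve exactly as with $\delta=0$ in the game with payoffs $\Pi^\mu(i,j)-\delta\,\Pi^\mu(i',j)$, where $i'$ is the player's other action. Proposition 2 applies whenever this modified game is a common-loss game. One example is the game with losses 1 on the diagonal and $K>1$ off it, for all $\delta<1/K$.

The solution also survives small changes in all the parameters at once.

**Proposition 6.** *Fix $\beta>0$ and a generic $2\times2$ common-loss game $L$. As $(\alpha,\delta,\kappa)\to(0,0,1)$ and both players' payoffs tend to $-L$, all long-run laws of (1) tend to (4).*

The proof is in Appendix F. Together with Proposition 3(ii), it gives, for every $\varepsilon>0$, an open set of coordination games and EWA parameters on which the pure equilibria have long-run frequency below $\varepsilon$ from every initial condition.

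## 8 Conclusion

When all outcomes are losses, reinforcement learners equalize the losses accumulated by their actions. This leaves their correlation undetermined. The deterministic fixed point sets it to zero, whereas the actual process selects it in a way that we have computed exactly in $2\times2$ games, and at high intensity of choice in larger games with coprime losses.

Two questions remain. We let time go to infinity before $\beta$, and have not estimated how long the long run takes. Also, beyond $2\times2$ games, we prove synchronization for rationally independent losses but do not determine the weights of the schedules in that case.

## References

Athreya, K. B. and Karlin, S. (1968). Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.* 39.

Banchio, M. and Mantegazza, G. (2022). Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

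Bertoin, J., Biane, P. and Yor, M. (2004). Poissonian exponential functionals, $q$-series, $q$-integrals, and the moment problem for log-normal distributions. In *Seminar on Stochastic Analysis, Random Fields and Applications IV*. Birkhäuser.

Bertoin, J. and Yor, M. (2005). Exponential functionals of Lévy processes. *Probab. Surveys* 2, 191–212.

Blume, L. E. (1993). The statistical mechanics of strategic interaction. *Games Econ. Behav.* 5, 387–424.

Breiman, L. (1960). The strong law of large numbers for a class of Markov chains. *Ann. Math. Statist.* 31.

Camerer, C. and Ho, T.-H. (1999). Experience-weighted attraction learning in normal form games. *Econometrica* 67.

Cauvin, P.-L., Legacci, D. and Mertikopoulos, P. (2025). The impact of uncertainty on regularized learning in games. arXiv:2506.13286.

Davis, B. (1990). Reinforced random walk. *Probab. Theory Related Fields* 84.

Erev, I., Bereby-Meyer, Y. and Roth, A. E. (1999). The effect of adding a constant to all payoffs. *J. Econ. Behav. Organ.* 39.

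Fudenberg, D. and Kreps, D. M. (1993). Learning mixed equilibria. *Games Econ. Behav.* 5.

Galla, T. (2009). Intrinsic noise in game dynamical learning. *Phys. Rev. Lett.* 103. arXiv:0910.4022.

Hansen, K. T., Misra, K. and Pai, M. M. (2021). Algorithmic collusion: supra-competitive prices via independent algorithms. *Marketing Sci.* 40.

Kiefer, J. and Wolfowitz, J. (1955). On the theory of queues with many servers. *Trans. Amer. Math. Soc.* 78.

Linial, N., Samorodnitsky, A. and Wigderson, A. (2000). A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica* 20.

Pangallo, M., Sanders, J. B. T., Galla, T. and Farmer, J. D. (2022). Towards a taxonomy of learning dynamics in $2\times2$ games. *Games Econ. Behav.* 132, 1–21. arXiv:1701.09043.

Sevastyanov, B. A. (1957). An ergodic theorem for Markov processes and its application to telephone systems with refusals. *Theory Probab. Appl.* 2.

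Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* 35.

Tóth, B. (1995). The "true" self-avoiding walk with bond repulsion on $\mathbb Z$: limit theorems. *Ann. Probab.* 23.

Wanless, I. M. (1999). The Holens–Đoković conjecture on permanents fails! *Linear Algebra Appl.* 286, 273–285.

## A Proof of Proposition 1

Let $z=\beta Z$. On the space of arrays with $\sum_iz_i^\mu=0$ for each $\mu$, define
$$G(z)=\ln\sum_sL_s\exp\Big(-\sum_\mu z^\mu_{s_\mu}\Big).$$
Its second derivative in a direction $y\neq0$ is the variance of $\sum_\mu y^\mu_{s_\mu}$ under a law with full support. This is positive, and at most $\frac p4\sum_\mu(\max y^\mu-\min y^\mu)^2\le\frac p2|y|^2$. Also $G\ge\ln L_-+\beta\sum_\mu D^\mu$. So $G$ has a unique critical point $z^*$. By convexity, $|\nabla G|$ is bounded away from zero outside any neighborhood of $z^*$.

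With $\bar L=\sum_sx_sL_s$ we have
$$-(\nabla G)_i^\mu=\frac1{\bar L}\sum_{s:\,s_\mu=i}x_sL_s-\frac1n .$$
A product distribution satisfying (3) has full support, so such distributions correspond exactly to critical points of $G$. This proves the first statement.

The expected increment of $z$ is $-\beta\bar L\,\nabla G$. In the deterministic limit, each step therefore lowers $G$ by at least $\beta\bar L(1-p\beta\bar L/4)|\nabla G|^2$, which proves (i).

With sampled actions the increment has squared length at most $p\beta^2L_+^2$. The expected change of $G$ is then at most $-\beta L_-|\nabla G|^2+p^2\beta^2L_+^2/4$. Since $G$ is bounded below, the upper time average of $\mathbb E|\nabla G|^2$ is at most $p^2\beta L_+^2/(4L_-)$. This proves (ii). ∎

## B Proof of Proposition 2

Consider the continuous-time process started at $u_0$ that jumps by $-a$ at rate $e^u$ and by $+b$ at rate $e^{-u}$. We show that, almost surely, its numbers of downward and upward jumps per unit time converge to
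$$\frac{2b}{\pi}\,\frac{\psi(a)\psi(b)}{c(a,b,u_0)}\qquad\text{and}\qquad\frac{2a}{\pi}\,\frac{\psi(a)\psi(b)}{c(a,b,u_0)} . \tag{6}$$
This suffices. Run two independent such processes, for $u$ and for $w$, with the jump sizes in Table 1. The successive jumps of the pair have exactly the law of the successive rounds of the game, and so (6) gives (4).

*Step 1: a stationary density.* Let $I_a=\sum_{k\ge0}e^{-2ak}E_k$, with $E_k$ independent standard exponentials. This variable has finite moments of all real orders. Bertoin, Biane and Yor (2004) show that
$$M_a(z):=\mathbb E I_a^z=\Gamma(1+z)\prod_{k\ge1}\frac{1-e^{-2a(z+k)}}{1-e^{-2ak}}; \tag{7}$$
see also Bertoin and Yor (2005, Eq. 14). Both sides are entire in $z$. It follows that
$$(1-e^{-2az})M_a(z)=zM_a(z-1),\qquad M_a(-1)=2a,\qquad M_a(-\tfrac12)=\frac{\sqrt\pi}{\psi(a)} . \tag{8}$$
The last equality is Gauss's identity $\sum_{k\ge0}q^{k(k+1)/2}=\prod_{k\ge1}(1-q^{2k})/(1-q^{2k-1})$, with $q=e^{-a}$.

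Take $I_a$ and $I_b$ independent, and put
$$m(\theta)=M_a\Big(\frac{\theta-1}2\Big)M_b\Big(\frac{-\theta-1}2\Big)=\mathbb E\Big[(I_aI_b)^{-1/2}(I_a/I_b)^{\theta/2}\Big].$$
This is the two-sided Laplace transform of a positive measure. On every vertical line the products in (7) are bounded and the Gamma factors decay exponentially. By Fourier inversion, $m(\theta)=\int e^{\theta u}\rho(u)\,du$, where $\rho\ge0$ is continuous and decays faster than every exponential.

By (8), both $(1-e^{-a\theta})m(\theta+1)$ and $(e^{b\theta}-1)m(\theta-1)$ equal $\frac\theta2M_a(\frac\theta2-1)M_b(-\frac\theta2-1)$. Inverting the transform gives
$$e^{u+a}\rho(u+a)+e^{b-u}\rho(u-b)=2\cosh u\;\rho(u)\qquad\text{for every }u. \tag{9}$$

*Step 2: three integrals.* Let $\Lambda$ be the closure of $u_0+a\mathbb Z+b\mathbb Z$. Let $\lambda$ be Lebesgue measure if $\Lambda=\mathbb R$, and $h$ times counting measure if $\Lambda=u_0+h\mathbb Z$. We claim that
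$$\int e^u\rho\,d\lambda=2b,\qquad\int e^{-u}\rho\,d\lambda=2a,\qquad\int\rho\,d\lambda=\frac{\pi\,c(a,b,u_0)}{\psi(a)\psi(b)} . \tag{10}$$
If $\Lambda=\mathbb R$, these are the values $m(1)$, $m(-1)$ and $m(0)$ given by (8). Otherwise Poisson summation gives
$$\int e^{\theta u}\rho\,d\lambda=\sum_{j\in\mathbb Z}m(\theta-2\pi ij/h)\,e^{2\pi iju_0/h}.$$
Since $a,b\in h\mathbb Z$, these shifts of $\theta$ leave the products in (7) unchanged. For $\theta=\pm1$ and $j\ne0$, one product vanishes while both Gamma factors are finite, so only $j=0$ contributes. For $\theta=0$, the identity $|\Gamma(\frac12+iy)|^2=\pi\operatorname{sech}(\pi y)$ shows that the sum is $m(0)$ times
$$\sum_{j\in\mathbb Z}e^{2\pi iju_0/h}\operatorname{sech}(\pi^2j/h)=c(a,b,u_0). \tag{11}$$
The equality in (11) is Poisson summation for $\operatorname{sech}$. This proves (10).

*Step 3: uniqueness.* The jump chain on $\Lambda$ steps down with probability $1/(1+e^{-2u})$. By (9), the probability measure $\nu\propto2\cosh u\,\rho\,d\lambda$ is stationary for it. We show that there is no other.

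Modulo $a+b$, each step is the rotation by $b$, which has a unique invariant law on $\Lambda/(a+b)\mathbb Z$. So any two stationary laws can be coupled with $u-u'\in(a+b)\mathbb Z$. Drive both copies with the same uniform random variables. At each step, either they move together, or the higher one moves down and the lower one up, which reduces their distance by $a+b$.

While $u\neq u'$ and $u$ lies in a given compact set, the second event has probability bounded below. Almost surely the stationary sequence $u$ visits some compact set infinitely often. So the copies meet, and the two laws are equal.

*Step 4: almost sure convergence.* Let $J=\max(a,b)$ and $R>0$. A step away from the origin from a point with $|u|>R$ has conditional probability at most $e^{-2R}$. By the martingale law of large numbers, such steps have upper frequency at most $e^{-2R}$.

Only these steps can increase $(|u|-R-J)_+$, and they do so by at most $J$. Every step towards the origin from $|u|>R+2J$ lowers it by at least $\min(a,b)$. So the upper frequency of $|u|>R+2J$ is $O(e^{-2R})$, and the empirical measures of the jump chain are almost surely tight.

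As in Breiman (1960), apply the martingale law to $\phi(u_{k+1})-\mathbb E[\phi(u_{k+1})\mid u_k]$ for a countable dense family of continuous $\phi$ with compact support. This shows that every limit point of the empirical measures is stationary, and hence equals $\nu$.

By the martingale law again, the fraction of downward steps tends to $\int e^u(2\cosh u)^{-1}d\nu$, and the average holding time tends to $\int(2\cosh u)^{-1}d\nu>0$. So there is no explosion, and downward jumps occur at the rate $\int e^u\rho\,d\lambda\big/\int\rho\,d\lambda$. Upward jumps are treated in the same way, and (10) gives (6). ∎

## C Proof of Proposition 3

Let $g(v)=\sqrt{2v/\pi}\,\psi(v)$, and let $c_{\rm d},c_{\rm o}$ be the denominators of $W_{\rm d},W_{\rm o}$. By (4),
$$\sqrt\Omega=\frac{g(\beta L_{11})\,g(\beta L_{22})}{g(\beta L_{12})\,g(\beta L_{21})}\cdot\frac{c_{\rm o}}{c_{\rm d}} . \tag{12}$$
Poisson summation applied to $2e^{-v/8}\psi(v)=\sum_{k\in\mathbb Z}e^{-v(k+1/2)^2/2}$ gives
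$$g(v)=e^{v/8}\,\vartheta(2\pi^2/v),\qquad\vartheta(y)=\sum_{k\in\mathbb Z}(-1)^ke^{-k^2y}=\prod_{k\ge1}\frac{1-e^{-ky}}{1+e^{-ky}}, \tag{13}$$
where the product formula is Gauss's. Any lattice spacing satisfies $h\le\beta L_+$, so by (11) both factors $c$ are $1+O(e^{-\pi^2/(\beta L_+)})$. With (12) and (13), this proves (i). Claim (ii) follows from (4), since $\psi(v)\to1$ as $v\to\infty$.

For (iii) we first show that $\eta(v)=vg'(v)/g(v)$ is strictly increasing.

Suppose $v\ge2$. Let $T$ take the values $k(k+1)/2$, $k\ge0$, with probabilities proportional to $e^{-vT}$. Then $\eta=\frac12-v\,\mathbb ET$ and $\eta'=v\operatorname{Var}T-\mathbb ET$. We have $\mathbb ET\le\sum_{N\ge1}Ne^{-2N}<\frac14$. Since $T^2\ge T$, it follows that $\operatorname{Var}T>\frac34\mathbb ET$, and so $\eta'>0$.

Suppose $v\le2$, so that $y=2\pi^2/v>9$. The product in (13) gives $\ln\vartheta(y)=-\sum_{N\ge1}b_Ne^{-Ny}$, where $b_N=2\sum_{d\mid N,\ d\text{ odd}}1/d\le2N$. Hence
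$$\eta'(v)=\frac18-\frac1v\sum_Nb_N(N^2y^2-Ny)e^{-Ny}\ \ge\ \frac18-\frac1{\pi^2}\sum_N(Ny)^3e^{-Ny}.$$
The last sum is at most $\sum_N(9N)^3e^{-9N}<0.1$, so again $\eta'>0$.

In a generic coordination game, (12) now gives
$$\beta\,\frac{d\ln\sqrt\Omega}{d\beta}=\eta(\beta L_{11})+\eta(\beta L_{22})-\eta(\beta L_{12})-\eta(\beta L_{21})<0 .$$
By (i), $\Omega\to1$ as $\beta\to0$, so $\Omega<1$. The ratio of diagonal to off-diagonal play is a constant multiple of $\sqrt\Omega$, so it strictly decreases. Finally, by (4), the average loss on the diagonal is the harmonic mean of $L_{11}$ and $L_{22}$. Off the diagonal it is the harmonic mean of $L_{12}$ and $L_{21}$, which is larger. Neither depends on $\beta$, so the overall average loss strictly increases. ∎

## D Proof of Proposition 4

Call a profile *greedy* if every player uses an action with minimal accumulated loss. In an infinite sequence of greedy rounds every action is used infinitely often, because otherwise some player's accumulated losses would all stay bounded.

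Let player $\mu$ rank the profiles $s$ of a schedule by $X^\mu_{s_\mu}$. Call the schedule *aligned* if no two players rank two of its profiles in strictly opposite orders. Define
$$\Delta_\sigma=\sum_{\mu<\mu'}\sum_{s\in\sigma}\big(Z^\mu_{s_\mu}-Z^{\mu'}_{s_{\mu'}}\big)^2,\qquad\Delta=\min_\sigma\Delta_\sigma .$$

**Lemma D.1.** *Every greedy profile belongs to an aligned schedule, and every aligned schedule contains a greedy profile. Playing a profile of an aligned schedule $\sigma$ does not increase $\Delta$. If it leaves $\Delta$ unchanged, then $\sigma$ remains aligned.*

*Proof.* Given a greedy profile, sort each player's actions by accumulated loss, with her action in that profile first. Grouping actions of equal rank gives an aligned schedule. Conversely, in an aligned schedule a profile minimizing $\sum_\mu X^\mu_{s_\mu}$ is minimal for every player.

By the rearrangement inequality and its equality case, applied to each pair of players, $\Delta_\sigma=\Delta$ exactly when $\sigma$ is aligned. Playing a profile of $\sigma$ leaves $\Delta_\sigma$ unchanged, because all players suffer the same loss. The remaining claims follow. ∎

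Take any sequence $\beta\to\infty$. The conditional probability of the event in Proposition 4 is a continuous function of $Z(\tau)$. So for each $\beta$ the lower limit in the statement equals the probability of that event under one of the stationary laws $\nu_\beta$.

By (2), the laws of the corresponding stationary sequences $(Z(t),s(t))_{t\ge0}$ converge along a subsequence. The limit is stationary and obeys the same update rule. It is almost surely greedy, because a player chooses an action more than $\varepsilon$ above her minimum with probability at most $ne^{-\beta\varepsilon}$.

Fix $\mu$ and $i\ne j$. Suppose $Z_i^\mu=Z_j^\mu$ held at two times between which action $i$ was used. This would give a nontrivial integer relation among the losses. So this tie occurs only finitely often on each greedy path, and by stationarity it has probability zero. Hence there is exactly one aligned schedule $\sigma(t)$ at each time, and it contains $s(t)$.

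By Lemma D.1, $\Delta$ is nonincreasing. Being stationary, it is almost surely constant in time. The lemma then gives $\sigma(t+1)=\sigma(t)$, so the limit process uses a single schedule forever. The event in the proposition depends on finitely many discrete coordinates, and so its probability tends to one. ∎

## E Proof of Proposition 5

The array $X$ has integer entries and the same total for every player. Let $\mathcal S$ be the discrete set of centered versions of such arrays. On $\mathcal S$, the function $\Delta$ takes integer values.

As $\beta\to\infty$, the transition probabilities converge to those of the *greedy chain*, in which the players choose independently and uniformly among their minimal actions. By (2), the laws $\nu_\beta$ are tight on $\mathcal S$, and every limit point is stationary for the greedy chain. It is enough to show that this chain has only one stationary law, and to compute its frequencies.

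*Step 1: the greedy chain can reach $Z=0$ from every state.* Among the states accessible from a given state, choose one with minimal $\Delta$, and an aligned schedule $\sigma$. Prescribe for each $s\in\sigma$ any infinite sequence of possible losses.

Since $\Delta$ cannot fall, Lemma D.1 lets us play greedy profiles of $\sigma$ forever, with the prescribed losses. Every finite part of this path has positive probability, and every $s\in\sigma$ is played infinitely often. By choosing the sequence for $s$, we can make its partial sums hit any given sufficiently large multiple of $\gamma_s$.

Suppose $\Delta>0$. For two players $\mu,\mu'$, the integers $d_s=X^\mu_{s_\mu}-X^{\mu'}_{s_{\mu'}}$, $s\in\sigma$, sum to zero and stay constant along the path. So we can choose the players and two profiles with $d_s\ge1$ and $d_{s'}\le-1$. By the Chinese remainder theorem, we can prescribe the losses so that, for some $N$, the entry $X^\mu_{s'_\mu}$ visits $N$ and the entry $X^\mu_{s_\mu}$ visits $N+1$.

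Consider the start of the round in which $X^\mu_{s'_\mu}$ leaves $N$. So far $\min_iX_i^\mu\le N$, so $X^\mu_{s_\mu}$ cannot have moved beyond $N+1$. Therefore
$$X^{\mu'}_{s_{\mu'}}\le N+1-d_s<N-d_{s'}=X^{\mu'}_{s'_{\mu'}} .$$
Thus $s'$ is not greedy, which is a contradiction.

Hence $\Delta=0$, and all players have the same entry on each profile of $\sigma$. The numbers $\gamma_s$, $s\in\sigma$, are pairwise coprime, so we can make all these entries visit a common value $N$. Greedy play moves none of them beyond $N$ until all have reached it. At that moment $Z=0$.

It follows that the greedy chain has at most one stationary law. The states accessible from $0$ form a finite irreducible class, since a player's entries never differ by more than the largest loss. We may therefore compute the frequencies starting from $X=0$.

*Step 2: a chain on schedules.* For $N=0,1,2,\dots$, let *level $N$* consist of the rounds, possibly none, in which the minimal entry is $N$. We claim that after level $N$ the array has the form $X^\mu_{s_\mu}=N+r_s$, $s\in\sigma$, with all $r_s\ge1$. Here $\sigma$ is the schedule formed by the profiles in which the actions were last used.

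Suppose this holds, and that $k$ profiles have $r_s=1$. Then each player has $k$ actions at the value $N+1$. She plays them in the next $k$ rounds, in a uniformly random order independent of the other players' orders. These actions are thus regrouped into $k$ profiles, uniformly among the $(k!)^{p-1}$ possibilities. Each new profile gets an independent value $r_s=\xi_s$, and the other values $r_s$ fall by one. Level 0 is the same operation with $k=n$. This proves the claim and shows that $(\sigma,r)$ is a finite Markov chain indexed by levels.

By Step 1, from any $(\sigma,r)$ one can reach a level with $k=n$. The law of the state after such a level does not depend on the past. So this chain also has a unique stationary law.

*Step 3: its stationary law.* We claim that
$$\omega(\sigma,r)=\prod_{s\in\sigma}\Pr(\xi_s\ge r_s)$$
is invariant. Classify the transitions into $(\sigma,r)$ by the set $I\subseteq\sigma$ of newly formed profiles, and let $k=|I|$. There are $(k!)^{p-1}$ predecessors, one for each earlier grouping of the actions in $I$.

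Since $\Pr(\xi_s\ge1)=1$, each predecessor has weight $\prod_{s\in\sigma\setminus I}\Pr(\xi_s\ge r_s+1)$. Each makes the transition with probability $(k!)^{-(p-1)}\prod_{s\in I}\Pr(\xi_s=r_s)$. The total inflow is therefore
$$\sum_{I\subseteq\sigma}\ \prod_{s\in I}\Pr(\xi_s=r_s)\prod_{s\in\sigma\setminus I}\Pr(\xi_s\ge r_s+1)=\omega(\sigma,r).$$
Summing over $r$ shows that $\sigma$ has stationary probability $\prod_{s\in\sigma}L_s/\mathcal P(L)$.

Each play of $s$ gives rise, within a bounded number of levels, to exactly one state with $s\in\sigma$ and $r_s=1$. So the number of plays of $s$ per level converges to
$$\frac1{\mathcal P(L)}\sum_{\sigma\ni s}\ \prod_{s'\in\sigma\setminus\{s\}}L_{s'}=\frac1{\mathcal P(L)}\frac{\partial\mathcal P}{\partial L_s}.$$
Normalizing gives the frequencies per round. The second formula in (5) follows by expanding the permanent along each row. ∎

## F Proof of Proposition 6

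Under (1), a player's log-odds $z=\beta(Q_1^\mu-Q_2^\mu)$ move to $(1-\alpha)z-\ell$ after her first action and to $(1-\alpha)z+\ell$ after her second. The number $\ell$ depends on the profile. Near the limiting parameters it lies in a fixed interval $[\ell_-,\ell_+]\subset(0,\infty)$, and $\alpha\le\frac12$.

The less likely action has probability at most $e^{-|z|}$. So the expected change of $z^2$ is at most
$$2(1-\alpha)|z|\big(-\ell_-+2\ell_+e^{-|z|}\big)+\ell_+^2\le-\ell_-|z|+4\ell_++\ell_+^2 .$$
As in Section 5.1, every long-run law comes from a stationary law of the two log-odds, and these stationary laws are uniformly tight.

The transitions are jointly continuous in the state and the parameters. Hence every limit point $\nu$ of these laws is stationary for the baseline scenario, and the corresponding long-run laws converge to $\int x_s\,d\nu$. Since the game is generic, Proposition 2 gives the same frequencies (4) from every initial state. Averaging over $\nu$ shows that $\int x_s\,d\nu$ is given by (4). ∎
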